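# Reach the Ceiling, Resolve the Bits: Exact Rank and Sharp Conditioning for Class-Multiplexed Watermarks

Claude

*Autonomous unpublished manuscript*

## Abstract

A class-multiplexed watermark spreads $K$ bits over $m$ classes, each of which carries a randomly signed $P$-dimensional code. A linear decoder can therefore resolve at most $mP$ bits. The rank and concentration theorem of TwinMark (Karim et al., 2026) stops a logarithmic factor below this ceiling and needs a well-spread codebook. We determine the rank for **every** codebook and every payload size. It equals a matroid-union formula, and for large $m$ it falls short by $u$ or more with probability at most $e^{-\kappa mu}$. This tail is optimal up to the absolute constant $\kappa$. In particular, codebooks in general position attain the ceiling $mP$ exactly. We also place all singular values within $\|C\|+O(\sqrt{\log K})$ of $\sqrt m$ when the codebook satisfies $\|C\|\le\sqrt m$. For tight frames, this gives stable decoding at any fixed fraction of the ceiling below one. The results concern the decoder under independent signatures and make no claim about the imitation error of trained students.

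## 1 Introduction

A student distilled from a classifier's logits can inherit a message hidden in them. TwinMark (Karim et al., 2026) encodes the message with a codebook $C$ and changes its signs from class to class. The auditor reads it by inverting a stacked matrix $A$ with $mP$ rows and $K$ columns. The rank of $A$ limits which bits a linear decoder can resolve, and its smallest singular value controls how much error the decoder tolerates.

Theorem 4 of Karim et al. is their guarantee for payloads longer than the class count. It states that $\operatorname{rank}A\le\min(m\operatorname{rank}C,K)$ and that, with probability at least $1-\beta$,

$$
\|A^\top A-mI_K\|\le t_\beta:=\sqrt{2mv\ell}+\tfrac23\|H\|\ell. \tag{1}
$$

Here $H=C^\top C-I_K$, $v=\max_k(H^2)_{kk}$ and $\ell=\log(2K/\beta)$. Full column rank follows if $t_\beta<m$. However, $\|C^\top C\|_F^2\ge K^2/P$ gives $v\ge K/P-1$, so this condition forces

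$$
K<P+\frac{mP}{2\log(2K/\beta)}. \tag{2}
$$

Sharper concentration inequalities remove the logarithm for well-spread codebooks. They do not reach $K=mP$, and they do not determine the rank for an arbitrary codebook. The exact rank is known when the signs are replaced by continuous variables, and exponential rank bounds are known for matrices with independent entries (Appendix A). Neither result covers $A$, whose $mPK$ entries are built from only $mK$ signs. We ask whether these signs already achieve the largest rank that any real multipliers could.

Our contributions are:

1. *The exact rank for every codebook.* Random signs achieve that largest rank, with a failure probability of the optimal exponential order at every deficiency (Theorem 1). The set of resolvable bits is then determined by the codebook alone (Corollary 1).
2. *Conditioning close to the ceiling.* We bound both spectral edges with sharp leading terms and an explicit error of order $\sqrt{\log K}$ (Theorem 2). This extends TwinMark's recovery guarantee (Corollary 2).
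3. *A bound at deployed sizes.* An explicit formula controls the probability of rank loss at 1,024 bits on 100 classes, where (1) is vacuous for every codebook.

## 2 Problem Setting

**Design matrix.** The codebook $C\in\mathbb R^{P\times K}$ is fixed and has unit columns $c_1,\dots,c_K$. The signature matrix $\Psi\in\{\pm1\}^{m\times K}$ has independent uniform entries, rows $\psi_i$ and columns $x_k$. The design is

$$
A=\operatorname{stack}_{i\le m}\bigl(C\operatorname{diag}(\psi_i)\bigr)=[\,x_1\otimes c_1\ \cdots\ x_K\otimes c_K\,].
$$

TwinMark places its code in the centered logits, so $P\le m-1$ in all its instances. For matrices, $\|\cdot\|$ is the operator norm. The singular values of $A$ are the square roots of the $K$ eigenvalues of $A^\top A$.

**Decoder.** For a payload $b\in\{\pm1\}^K$, the auditor observes $Ab+\eta$ and returns the signs of $A^+(Ab+\eta)$. Theorem 3 of Karim et al. gives $\|\eta\|_2^2\le\alpha^{-2}\sum_iR_i^2$, where $\alpha$ is the writer amplitude and $R_i$ is a measured bound on the residual in class $i$. We call bit $k$ *resolvable* if $(A^+Az)_k=z_k$ for all $z\in\mathbb R^K$. Equivalently, column $k$ of $A$ is outside the span of the other columns.

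**The codebook's own ceiling.** Let $C_S$ consist of the codewords indexed by $S\subseteq[K]$. The corresponding columns of $A$ lie in a space of dimension $m\operatorname{rank}C_S$. Hence, for any real $\Psi$,

$$
\operatorname{rank}A\le r_m(C):=\min_{S\subseteq[K]}\bigl(K-|S|+m\operatorname{rank}C_S\bigr). \tag{3}
$$

The choices $S=\emptyset$ and $S=[K]$ give the upper bound of Karim et al. By the matroid union theorem (Schrijver, 2003, Chapter 42), $r_m(C)$ is the largest total size of $m$ disjoint index sets, each indexing linearly independent codewords. The function minimized in (3) is submodular, so it has a unique smallest minimizer $S_*$.

## 3 From Random Signs to Resolved Bits

All proofs are in Appendix B.

**Rank: *signs attain the ceiling*.** Our main result assumes no bound on the norm or coherence of the codebook.

**Theorem 1 (Exact rank of the multiplexed design).** *There are absolute constants $\kappa>0$ and $m_0$ such that the following holds for all $m\ge m_0$, $P\le m$, $K\ge1$ and every codebook $C\in\mathbb R^{P\times K}$. For every integer $u\ge1$,*

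$$
\Pr\bigl[\operatorname{rank}A\le r_m(C)-u\bigr]\le e^{-\kappa mu}.
$$

*In particular, $\operatorname{rank}A=r_m(C)$ with probability at least $1-e^{-\kappa m}$.*

The order $mu$ cannot be improved. If $C$ consists of $m$ copies of $I_P$, then $r_m(C)=mP$ and $A$ is, up to permutations, a direct sum of $P$ independent $m\times m$ sign matrices. For any $u\le(m-1)P$, choose $u$ rows other than the first row of each block. They all repeat the first row of their block with probability $2^{-mu}$.

**Corollary 1 (Resolvable bits).** *Under the assumptions of Theorem 1:*

**(A)** *If every $\min(K,P)$ codewords are linearly independent, then $\operatorname{rank}A=\min(K,mP)$ with probability at least $1-e^{-\kappa m}$.*

**(B)** *For any codebook, with probability at least $1-(m^2+1)e^{-\kappa m}$, the resolvable bits are exactly those outside $S_*$.*

Normalized Gaussian codebooks, which TwinMark uses, satisfy the hypothesis of (A) almost surely. They therefore resolve every bit for each $K\le mP$, including $K=mP$.

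The proof builds on the method of Kahn, Komlós and Szemerédi (1995), which exchanges some columns for sparser random vectors. Two difficulties arise here. The exchange gains a factor exponential in $m$, but there are $mP$ columns to choose from. Moreover, a column yields no gain if it lies in the relevant span for every choice of its signs. We use a random contraction of the codebook to find $m$ columns of which a constant fraction are useful. The remaining columns contain another instance of the same problem. This gives a recursion that we solve for all deficiencies at once.

**Conditioning: *both spectral edges*.** No singular-value bound can hold in the generality of Theorem 1, since codewords in general position may be arbitrarily close to parallel. A bound on $\|C\|$ is enough.

**Theorem 2 (Spectral edges and explicit rank loss).** *Let $m,P,K$ be arbitrary.*

**(A) Edges.** *If $\|C\|\le\sqrt m$ and $t>0$, then with probability at least $1-4Ke^{-t^2/32}$,*

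$$
\sqrt m-\|C\|-t\le\sigma_{\min}(A)\le\sigma_{\max}(A)\le\sqrt m+\|C\|+t.
$$

**(B) Rank loss.** *With $n=\|C\|^2$,*

$$
\Pr[\operatorname{rank}A<K]\le\mathbb E[K-\operatorname{rank}A]\le\frac K{\Gamma(m,n)},\qquad
\Gamma(m,n)=\sum_{j=0}^m\prod_{i=0}^{j-1}\frac{m-i}{n+2i+1}.
$$

The leading terms in (A) are sharp. If $C$ consists of $n$ copies of $I_P$, then $A$ splits into $m\times n$ sign matrices. When $n/m$ tends to a limit in $(0,1)$, the extreme singular values of such a block are $\sqrt m\pm\sqrt n+o(\sqrt m)$ (Bai and Yin, 1993).

**Recovery: *one event for all suspects*.**

**Corollary 2 (Certified bit errors).** *Let $0<\beta<1$ and suppose that $\sigma_*=\sqrt m-\|C\|-\sqrt{32\log(4K/\beta)}$ is positive. With probability at least $1-\beta$, simultaneously for all payloads and suspects, the decoder makes at most*

$$
\frac{\sum_iR_i^2}{\alpha^2\sigma_*^2}
$$

*bit errors. Recovery is exact if this number is below one.*

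## 4 Evaluating the Bounds

**Payloads near the ceiling.** A tight frame has $\|C\|^2=K/P$. For $P\le m$ and fixed $\beta$, Corollary 2 then applies up to $K=(1-O(\sqrt{\log m/m}))\,mP$, compared with (2). At $K=\gamma mP$ with fixed $\gamma<1$, it bounds the bit error rate by

$$
\frac{1+o(1)}{(1-\sqrt\gamma)^2}\cdot\frac{m^{-1}\sum_iR_i^2}{\alpha^2K}.
$$

The second factor is the ratio of residual energy to nominal injection energy. At a fixed ratio, the guarantee worsens by only a constant factor as the payload grows to this fraction of the ceiling.

**TwinMark's largest design.** Take $m=100$, $P=32$ and $K=1024$. Condition (2) fails for every $\beta<1$. Summing the first thirty terms in Theorem 2(B) gives the following bounds.

| Codebook | Lower bound on $\Gamma$ | Probability of rank loss |
|---|---|---|
| Tight frame, $n=32$ | $1.2\times10^6$ | below $10^{-3}$ |
| Any codebook with $n\le45$ | $1.1\times10^4$ | below $0.1$ |

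For reference, the Marchenko–Pastur prediction for a random codebook of this shape is $n\approx(1+\sqrt{32})^2\approx44$.

## 5 Conclusion

With high probability, random class signs achieve all the rank that a codebook permits. The only obstruction is the one in (3), a subspace containing more than $m$ codewords per dimension. Well-spread codebooks also remain well conditioned at every fixed fraction of the ceiling below one.

# Appendix

## A Related Work

### A.1 Generic Rank

It is classical that generic diagonal scalings represent a matroid union. Naderializadeh et al. (2015) characterize the almost-sure rank of a general ensemble of matrices under continuous random scalings. The formula in (3) is thus not new. Theorem 1 shows that multipliers restricted to $\pm1$ attain it. Vershynin (2020) proves linear independence of random tensors up to a $1-o(1)$ fraction of the dimension, with every factor random.

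### A.2 Rank of Discrete Random Matrices

Kahn et al. (1995) proved that a square sign matrix is singular with exponentially small probability. Tikhomirov (2020) found the sharp exponent, and Hu et al. (2026) obtained the full asymptotics. Rudelson (2024) proved the tail $e^{-\kappa mu}$ for corank $u\le\sqrt m$, and Hunter et al. (2025) proved it for all $u$. See also Polavarapu (2026).

The theorem of Hunter et al. is the closest earlier result. It is the case $P=1$, $K=m$ of Theorem 1. We take the exchange with lazy vectors from Kahn et al., and the two inequalities of Lemma 1 from this literature. The one-at-a-time Gaussian replacement is Lindeberg's device, and our random contraction is inspired by Karger (1993). The new steps are the weighted selection in Lemma 2, the exchange relative to a quotient in Lemma 3, and recursion (8).

### A.3 Matrix Concentration

The matrix $A^\top A$ is a masked sample covariance, studied by Chen et al. (2011). Tropp (2025) compares the least eigenvalue of such sums with a Gaussian model. Brailovskaya and van Handel (2024, Theorem 2.14) locate the spectrum near that of a free model. Their result already gives access to sharp leading terms, with an error of order $m^{1/3}\log^{2/3}m$ when applied to $A$ with $P\le m$ and $\|C\|\le\sqrt m$. Theorem 2(A) has error $O(\sqrt{\log m})$ in that range.

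Its proof treats $A$ as an operator on polynomials and separates the parts that raise and lower the degree. Bandeira et al. (2026) develop this method for upper bounds on norms of Gaussian series and describe its other recent uses. We apply it to signs and also bound the raising part from below. Detecting the lower edge with Chebyshev polynomials is standard, as in Feldheim and Sodin (2010).

## B Proofs

Throughout B.1–B.4 we use the following absolute constants. Let $\theta=e^{-8}/2$. By the entropy bound for binomial sums, we can fix $0<\delta\le\theta/20$ with

$$
\sum_{j\le2\delta m}\binom mj\le e^{\theta m/20}\quad\text{for all }m.
$$

Fix an integer $g>8$ with $(8/g)^{\theta/8}\le1/4$. Put $\mu=1/(8g^2)$ and $\varepsilon=\delta\mu$. We assume that $m$ is large in terms of these constants.

### B.1 Comparing Signs with Lazy Vectors

A *lazy vector* in $\mathbb R^m$ has independent entries, equal to $0$ with probability $1-\mu$ and to each of $\pm1$ with probability $\mu/2$. For a subspace $W\subseteq\mathbb R^m$, let $\rho(W)$ and $\rho_\mu(W)$ be the probabilities that a uniform sign vector and a lazy vector lie in $W$. If $W$ has codimension $d$, some $d$ coordinates of its vectors are determined by the others. This gives Odlyzko's bounds

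$$
\rho(W)\le2^{-d},\qquad\rho_\mu(W)\le(1-\mu)^d. \tag{4}
$$

Part (A) below is the Halász-type inequality used by Kahn et al. and by Tao and Vu (2006). Part (B) is a version of Proposition 2.1 of Hunter et al., which is stated there for large codimension. We prove the forms that we need.

**Lemma 1 (Relative anticoncentration).** *Let $W$ have codimension $d\ge1$, and let $J(W)=\{i:e_i\notin W\}$. Then*

$$
\text{(A)}\quad\rho(W)\le\frac{\rho_\mu(W)}g+e^{-|J(W)|/(4g^2)},\qquad
\text{(B)}\quad\rho(W)\le e^{-d/5}\rho_\mu(W).
$$

*Proof.* The group $\mathbb Z^m/(\mathbb Z^m\cap W)$ is finitely generated and torsion free, so its dual is a torus $\mathbb T$. Let $\omega_i:\mathbb T\to\mathbb R/\mathbb Z$ be the character defined by $e_i$. Fourier inversion with respect to Haar probability measure gives

$$
\rho(W)=\int\prod_i\cos2\pi\omega_i,\qquad
\rho_\mu(W)=\int\prod_i(1-2\mu\sin^2\pi\omega_i).
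$$

Put $f=(\sum_i\sin^2\pi\omega_i)^{1/2}$, which is subadditive on $\mathbb T$. Doubling preserves Haar measure. Using $|\cos z|\le e^{-\sin^2z/2}$ and $1-z\ge e^{-2z}$ on $[0,1/2]$, we obtain

$$
\rho(W)\le\int\prod_i|\cos\pi\omega_i|\le\int e^{-f^2/2},\qquad
\rho_\mu(W)\ge\int e^{-f^2/(2g^2)}. \tag{5}
$$

(A) Let $\Phi(t)$ be the measure of $\{f\le t\}$. Kneser's inequality (1956) states that nonempty compact subsets of a torus satisfy $|X+Y|\ge\min(1,|X|+|Y|)$, where $|\cdot|$ is Haar measure. Hence $\Phi(gt)\ge\min(1,g\Phi(t))$.

Since $\int f^2=|J(W)|/2$, we have $\Phi(gt)<1$ for $t<t_0:=g^{-1}\sqrt{|J(W)|/2}$. For these $t$, it follows that $\Phi(t)\le\Phi(gt)/g$. Therefore

$$
\rho(W)\le\int_0^\infty te^{-t^2/2}\Phi(t)\,dt
\le\frac1g\int_0^\infty te^{-t^2/2}\Phi(gt)\,dt+e^{-t_0^2/2}.
$$

The last integral equals $\int e^{-f^2/(2g^2)}\le\rho_\mu(W)$.

(B) Relabel so that $e_1,\dots,e_d$ are independent modulo $W$. Then $(\omega_1,\dots,\omega_d)$ maps $\mathbb T$ onto $(\mathbb R/\mathbb Z)^d$. Let $\nu_z$ be the uniform probability measure on the fiber over $z$, and put

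$$
f_*=\Bigl(\sum_{i>d}\sin^2\pi\omega_i\Bigr)^{1/2},\qquad
\varphi(z)=\int e^{-f_*^2/(2g^2)}\,d\nu_z.
$$

Let $\xi_0$ minimize $f_*$ on the fiber over $z$. Translation by $(g-1)\xi_0$ carries $\nu_z$ to $\nu_{gz}$, and $f_*(\xi+(g-1)\xi_0)\le gf_*(\xi)$ on that fiber. Thus $\int e^{-f_*^2/2}\,d\nu_z\le\varphi(gz)$. By (5) and a change of variables,

$$
\rho(W)\le\int\prod_{i\le d}|\cos\pi z_i|\;\varphi(gz)\,dz
=\int\prod_{i\le d}\Bigl(\frac1g\sum_{j=0}^{g-1}\Bigl|\cos\frac{\pi(z_i+j)}g\Bigr|\Bigr)\varphi(z)\,dz.
$$

In each factor the squared cosines average to $1/2$, so the factor is at most $2^{-1/2}$. Since $f^2\le f_*^2+d$, we also have $\int\varphi\le e^{d/(2g^2)}\rho_\mu(W)$. Finally, $2^{-1/2}e^{1/(2g^2)}\le e^{-1/5}$. ∎

### B.2 Selecting the Columns to Exchange

A *system* consists of:

- a real vector space $U$ of dimension at most $m$;
- disjoint index sets $B_1,\dots,B_m$ and vectors $c_k\in U$ such that each $(c_k)_{k\in B_j}$ is a basis of $U$;
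- independent vectors $x_k\in\mathbb R^m$, each either a uniform sign vector or a standard Gaussian vector.

A system has at most $m^2$ indices. Write $a_k=x_k\otimes c_k$, let $V$ be the span of all $a_k$, and let $D$ be its codimension in $\mathbb R^m\otimes U$. For real $u$, define

$$
q(u)=\sup_{\text{systems}}\Pr[D\ge u].
$$

Thus $q(u)=1$ for $u\le0$ and $q(u)=0$ for $u>m^2$.

For a subspace $X\subseteq\mathbb R^m\otimes U$, put

$$
W_k(X)=\{y\in\mathbb R^m:y\otimes c_k\in X\},\qquad
Z(X)=\{c\in U:\mathbb R^m\otimes c\subseteq X\}.
$$

Both are subspaces, and $W_k(X)$ is proper exactly when $c_k\notin Z(X)$. For fixed $X$, we have $\Pr[a_k\in X]\le\rho(W_k(X))$. This includes Gaussian $x_k$, which almost surely avoid any fixed proper subspace.

Fix an index $k_0$ and a subspace $L\subseteq U$ not containing $c_{k_0}$. Each $B_j$ contains a basis of $U/L$. By basis exchange, $c_{k_0}$ can replace one element of that basis. Fix one such index in each $B_j$, and let $T(L)$ be the resulting set of $m$ indices. Then:

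- $c_k\notin L$ for every $k\in T(L)$;
- the vectors indexed by each $B_j\setminus T(L)$ span $U/(L+\mathbb Rc_{k_0})$.

For a subspace $Z\subseteq U$, let $N(L,Z)=|\{k\in T(L):c_k\notin Z\}|$.

Define a random chain, independent of all $x_k$, starting from $L_0=0$. If $c_{k_0}\notin L_t$, choose $k$ uniformly from $T(L_t)$ and set $L_{t+1}=L_t+\mathbb Rc_k$. Otherwise set $L_{t+1}=L_t$. For $0\le t\le m$, put

$$
h_t=\theta m(1+8/m)^t\in[\theta m,m/2].
$$

**Lemma 2 (Weighted selection).** *For every subspace $Z\subseteq U$ not containing $c_{k_0}$,*

$$
\sum_{t=0}^{m-1}e^{h_t/4}\Pr\bigl[L_t\subseteq Z\text{ and }N(L_t,Z)\ge h_t\bigr]\ge1.
$$

*Proof.* Call the event in the sum $G_t$. Let $F_t$ be the event that $L_t\subseteq Z$ and none of $G_0,\dots,G_{t-1}$ occurs. On $F_t$ every step has increased the dimension, so $t=\dim L_t\le\dim Z<m$. Hence $\Pr F_0=1$ and $\Pr F_m=0$.

On $F_t\setminus G_t$, the next step stays inside $Z$ with conditional probability at least

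$$
1-h_t/m\ge e^{-2h_t/m}=e^{-(h_{t+1}-h_t)/4}.
$$

It follows that $e^{h_{t+1}/4}\Pr F_{t+1}\ge e^{h_t/4}(\Pr F_t-\Pr G_t)$. Summing over $t<m$ gives $\sum_te^{h_t/4}\Pr G_t\ge e^{h_0/4}\ge1$. ∎

### B.3 The Local Exchange

Call $X$ *rich at $k_0$* if $W_{k_0}(X)$ is proper, $\rho(W_{k_0}(X))>e^{-\varepsilon m}$, and

$$
\rho(W_k(X))\le\rho(W_{k_0}(X))\quad\text{whenever }c_k\notin Z(X).
$$

If some proper $W_k(X)$ has $\rho(W_k(X))>e^{-\varepsilon m}$, then $X$ is rich at an index that maximizes this probability among the proper $W_k(X)$.

**Lemma 3 (Local exchange).** *Fix a system, an index $k_0$, a subspace $L\not\ni c_{k_0}$, a real $h\in[\theta m,m/2]$ and an integer $r\ge1$. The probability that $V$ is rich at $k_0$, $D\ge r$, $L\subseteq Z(V)$ and $N(L,Z(V))\ge h$ is at most*

$$
q(r+\delta m)+2e^{-h/4}\sum_{d\ge1}e^{-\theta dm/40}\,q(r-d).
$$

*Proof.* Write $T=T(L)$, $c=c_{k_0}$ and $W(X)=W_{k_0}(X)$. The four conditions depend only on the subspace $V$. Let $\mathcal B_d$ be the family of subspaces $X$ that satisfy them and have $\operatorname{codim}W(X)=d$. Put

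$$
V_0=\mathbb R^m\otimes L+\operatorname{span}\{a_k:k\notin T\},\qquad
D'=\operatorname{codim}(V_0+\mathbb R^m\otimes c).
$$

These depend only on the $x_k$ with $k\notin T$. The indices outside $T$ contain a system on $U/(L+\mathbb Rc)$, and $D'$ is at most the codimension of that system's span. Hence $\Pr[D'\ge u]\le q(u)$ for all $u$.

Suppose $V\in\mathcal B_d$. Since $L\subseteq Z(V)$, we have $V=V_0+\operatorname{span}\{a_k:k\in T\}$. Adding $\mathbb R^m\otimes c$ to $V$ increases its dimension by $d$, so $D'\ge D-d\ge r-d$.

The event $D'\ge r+\delta m$ accounts for the first term of the bound. It therefore suffices to fix the $x_k$ outside $T$ with $D'<r+\delta m$ and to prove, conditionally, that

$$
\Pr[V\in\mathcal B_d]\le2e^{-h/4}e^{-\theta dm/40}. \tag{6}
$$

We use one dimension count in both cases below. If $V\in\mathcal B_d$, $Y\subseteq\mathbb R^m$ is a subspace and $V_0+Y\otimes c\subseteq X\subseteq V$, then

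$$
\dim(V/X)\le D'+\operatorname{codim}Y-r\le\delta m+\operatorname{codim}Y. \tag{7}
$$

*Case 1: $|J(W(V))|\le\delta m$.* Let $J=J(W(V))$ and $Y_J=\operatorname{span}\{e_i:i\notin J\}\subseteq W(V)$. By (7), there is $I\subseteq T$ with $|I|\le2\delta m$ such that $V$ equals

$$
X_{J,I}=V_0+Y_J\otimes c+\operatorname{span}\{a_k:k\in I\}.
$$

There are at most $e^{\theta m/10}\le e^{h/10}$ pairs $(J,I)$. Fix one and condition on the $x_k$ with $k\in I$, which determines $X_{J,I}$.

If $X_{J,I}\in\mathcal B_d$, at least $h-2\delta m\ge0.9h$ indices $k\in T\setminus I$ have $c_k\notin Z(X_{J,I})$. By richness and (4), each of their independent columns lies in $X_{J,I}$ with probability at most $2^{-d}$. This case thus has probability at most

$$
e^{h/10}\,2^{-0.9dh}\le e^{-h/4}e^{-dh/4}\le e^{-h/4}e^{-\theta dm/40}.
$$

*Case 2: $|J(W(V))|>\delta m$.* Let $\mathcal B'_d$ be the corresponding subfamily of $\mathcal B_d$. For $X\in\mathcal B'_d$ and $W=W(X)$, the additive term in Lemma 1(A) is at most $e^{-2\varepsilon m}\le\rho(W)/2$. Thus $\rho(W)\le2\rho_\mu(W)/g$. Multiplying by Lemma 1(B) gives

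$$
\Bigl(\frac{2\rho(W)}{\rho_\mu(W)}\Bigr)^2\le\frac8g\,e^{-d/5}. \tag{$*$}
$$

Let $s=\lceil h/4\rceil$ and draw fresh independent lazy vectors $y_1,\dots,y_s$. For $T'\subseteq T$ of size $s$, define

$$
X_{T'}=V_0+\operatorname{span}\{a_k:k\in T\setminus T'\}+\operatorname{span}\{y_i\otimes c:i\le s\}.
$$

Fix an outcome of all $x_k$ with $V\in\mathcal B'_d$. Write $W=W(V)$ and $T_1=\{k\in T:c_k\notin Z(V)\}$, so that $|T_1|\ge h$. We claim that, with probability at least $(\rho_\mu(W)/2)^s$ over the lazy vectors, $X_{T'}=V$ for some $T'\subseteq T_1$ of size $s$.

To prove this, put

$$
V_1=V_0+\operatorname{span}\{a_k:k\in T\setminus T_1\},\qquad
Y_i=W(V_1)+\operatorname{span}\{y_1,\dots,y_i\}.
$$

Say that step $i$ succeeds if $y_i\in W$ and, whenever $\operatorname{codim}Y_{i-1}\ge h/4$, also $y_i\notin Y_{i-1}$. By (4), the conditional probability of success is at least $\rho_\mu(W)-e^{-\mu h/4}$. This is at least $\rho_\mu(W)/2$, because $e^{-\mu h/4}\le e^{-5\varepsilon m}$ and $\rho_\mu(W)\ge\rho(W)>e^{-\varepsilon m}$.

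Suppose that all steps succeed, and let $V_2=V_1+Y_s\otimes c\subseteq V$. There are two possibilities.

- If $\operatorname{codim}Y_s\ge h/4$, the $y_i$ are independent modulo $W(V_1)$. Then $\dim V_2=\dim V_1+s$, and so $\dim(V/V_2)\le|T_1|-s$.
- Otherwise, (7) gives $\dim(V/V_2)\le\delta m+h/4\le h-s\le|T_1|-s$.

The columns indexed by $T_1$ span $V/V_2$, so in either case $s$ of them can be omitted. This proves the claim.

Let $E_{T'}$ be the event that $X_{T'}\in\mathcal B'_d$ and that every $k\in T'$ has $c_k\notin Z(X_{T'})$ and $a_k\in X_{T'}$. The claim implies

$$
\Pr[V\in\mathcal B'_d]\le\sum_{T'\subseteq T,\ |T'|=s}
\mathbb E\Bigl[\mathbf 1_{E_{T'}}\Bigl(\frac2{\rho_\mu(W(X_{T'}))}\Bigr)^s\Bigr].
$$

In each term, integrate first over the $x_k$ with $k\in T'$. They are independent of $X_{T'}$, so richness bounds the conditional probability of $E_{T'}$ by $\rho(W(X_{T'}))^s$. There are at most $2^m$ terms, and $s/2\ge\theta m/8$. By $(*)$ and the choice of $g$,

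$$
\Pr[V\in\mathcal B'_d]\le2^m\Bigl(\frac8g\,e^{-d/5}\Bigr)^{\theta m/8}
\le2^{-m}e^{-\theta dm/40}\le e^{-h/4}e^{-\theta dm/40}.
$$

Adding the two cases proves (6). ∎

### B.4 The Rank Recursion and Resolvable Bits

*Proof of Theorem 1.* Fix a system and an integer $r\ge1$.

*Rich spans.* For each outcome with $D\ge r$ and $V$ rich at $k_0$, apply Lemma 2 with $Z=Z(V)$. Take expectations, condition on the independent chain, and apply Lemma 3 with $L=L_t$ and $h=h_t$. Summing over $t<m$ and over at most $m^2$ indices $k_0$ gives

$$
\Pr[D\ge r\text{ and }V\text{ is rich at some index}]\le m^3\Delta(r),
$$

where

$$
\Delta(r)=e^{m/8}q(r+\delta m)+2\sum_{d\ge1}e^{-\theta dm/40}q(r-d).
$$

*Replacing one vector at a time.* Order the indices and draw fresh standard Gaussian vectors $x'_k$. Let system $j$ use $x_k$ for $k\le j$ and $x'_k$ for $k>j$, and let $D_j$ be the codimension of its span.

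Almost surely $D_0=0$. Indeed, the determinant of its columns is a polynomial in the $x'_k$, and it is nonzero when $x'_k=e_i$ for all $k\in B_i$ and all $i$.

Consecutive $D_j$ differ by at most one. So if $D\ge r$, some $j$ has $D_{j-1}=r-1$ and $D_j=r$. Let $X$ be the span of the columns that these two systems share. Then $X$ is the whole span of system $j$. Moreover, $W_j(X)$ contains $x_j$ but not $x'_j$, so it is proper.

The vector $x_j$ is independent of $(X,D_{j-1})$. The part of this event on which $\rho(W_j(X))\le e^{-\varepsilon m}$ therefore has probability at most $e^{-\varepsilon m}q(r-1)$. On the remaining part, system $j$ has a rich span of codimension $r$. Summing over $j$ and taking the supremum over systems gives

$$
q(r)\le m^2e^{-\varepsilon m}q(r-1)+m^5e^{m/8}q(r+\delta m)+2m^5\sum_{d\ge1}e^{-\theta dm/40}q(r-d). \tag{8}
$$

*Solving the recursion.* Put $\kappa=\frac12\min(\varepsilon,\theta/40)$ and $Q=\sup_{u\in\mathbb R}e^{\kappa mu}q(u)$. This supremum is finite because $q$ vanishes above $m^2$. Substituting $q(u)\le Qe^{-\kappa mu}$ into (8) yields

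$$
e^{\kappa mr}q(r)\le Q\Bigl(m^2e^{-\kappa m}+m^5e^{m/8-\kappa\delta m^2}+2m^5\sum_{d\ge1}e^{-\kappa dm}\Bigr)\le\frac Q2
$$

for every integer $r\ge1$, once $m$ exceeds an absolute constant. Since $q(u)=q(\lceil u\rceil)$, we get $e^{\kappa mu}q(u)\le Q/2$ for all real $u>0$. For $u\le0$, this quantity is at most one. Hence $Q\le\max(1,Q/2)$, and so $q(u)\le e^{-\kappa mu}$.

*General codebooks.* By the matroid union theorem, there are $m$ disjoint independent sets of codewords of total size $r_m(C)$. Discard the other codewords and extend each set to a basis of $\mathbb R^P$. Give the $mP-r_m(C)$ new vectors fresh signs. As $P\le m$, this is a system. If $\operatorname{rank}A\le r_m(C)-u$, its span has codimension at least $u$. The theorem follows. ∎

*Proof of Corollary 1.* In (A), $\operatorname{rank}C_S=\min(|S|,P)$, so (3) gives $r_m(C)=\min(K,mP)$.

For (B), let $C_{-k}$ and $A_{-k}$ omit column $k$. If $k\notin S_*$, using $S_*$ in (3) shows that $\operatorname{rank}A_{-k}\le r_m(C)-1$. If $k\in S_*$, no minimizer avoids $k$, so $r_m(C_{-k})=r_m(C)$.

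Fix a union $I$ of $m$ independent sets with $|I|=r_m(C)\le m^2$. Apply Theorem 1 to $C_I$ and to $C_{-k}$ for each $k\in I\cap S_*$. With the stated probability, all these designs have rank $r_m(C)$. Then $A$ has this rank, and so does $A_{-k}$ for every $k\in S_*$, including those outside $I$. Deleting column $k$ thus lowers the rank exactly when $k\notin S_*$. ∎

### B.5 Spectral Edges and Decoder Recovery

Write $n=\|C\|^2$. Give vector-valued functions of $\Psi$ the norm $\|f\|^2=\mathbb E\|f(\Psi)\|_2^2$. The monomials $\prod_{(i,k)\in S}\Psi_{ik}$, for $S\subseteq[m]\times[K]$, are orthonormal. Call $f$ *even* if negating any single row of $\Psi$ leaves it unchanged. Every monomial of an even function uses an even number of entries from each row.

**Lemma 4 (Raising and lowering the degree).** *Let $f$ be even, $\mathbb R^K$-valued and homogeneous of degree $2j$. Then $Af=f^++f^-$, with parts of degrees $2j+1$ and $2j-1$, and*

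$$
(m-j)\|f\|^2\le\|f^+\|^2\le(m+2j)\|f\|^2,\qquad
\|f^-\|^2\le(n+2j-1)\|f\|^2.
$$

*For $j=0$, $f^-=0$.*

*Proof.* Multiplication by $\Psi_{ik}$ adds $(i,k)$ to a monomial or removes it, which gives the decomposition. Let $f_k(S)$ be the coefficient of $S$ in coordinate $k$ of $f$. The coefficient of $S'$ in class block $i$ of $f^+$ is

$$
\sum_{k:(i,k)\in S'}f_k(S'\setminus\{(i,k)\})\,c_k.
$$

For the lower bound, keep only the pairs $(i,S')$ for which this sum has one term. Each $f_k(S)^2$ then appears once for every row that $S$ misses. By evenness there are at least $m-j$ such rows.

For the upper bound, apply Cauchy–Schwarz to each sum. The total weight of $f_k(S)^2$ is at most $\sum_i(1+|S\cap\text{row }i|)=m+2j$.

For $f^-$, we bound the adjoint of the lowering map. Let $\phi$ be homogeneous of degree $2j-1$, with block coefficients $\phi_i(S')\in\mathbb R^P$. Its image under the adjoint has, in coordinate $k$ at $S$, the coefficient

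$$
\sum_{i:(i,k)\in S}\langle c_k,\phi_i(S\setminus\{(i,k)\})\rangle.
$$

By Cauchy–Schwarz, the squared norm of this image is at most

$$
\sum_{i,S'}\sum_k\bigl(1+|S'\cap\text{column }k|\bigr)\langle c_k,\phi_i(S')\rangle^2\le(n+2j-1)\|\phi\|^2.
$$

The last step uses $CC^\top\preceq nI$, $\|c_k\|_2=1$ and $|S'|=2j-1$. ∎

*Proof of Theorem 2.* (A) If $K=1$, the only singular value is $\sqrt m$. If $K\ge2$ and $t\le8$, the probability bound is trivial. We may thus assume $w:=t/4>2$. Put $s=\|C\|\ge1$ and

$$
N=\lfloor sw+w^2/2\rfloor,\qquad
\sigma_+=\sqrt m+s+2w,\qquad
\sigma_-=\max(0,\sqrt m-s-2w).
$$

Then $w(s+w)\le2N\le2sw+w^2$. Consequently $\sqrt{n+2N}\le s+w$ and, as $s\le\sqrt m$, also $\sqrt{m+2N}\le\sqrt m+w$. If $\sigma_->0$, then $\sqrt m>s+2w$, which gives $\sqrt{m-N}\ge\sqrt m-w$.

Let $\mathcal H$ be the space of even $\mathbb R^K$-valued functions of degree at most $2N$. Raised parts of different homogeneous components are orthogonal, and so are lowered parts. Lemma 4 and the triangle inequality give

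$$
\sigma_-\|f\|\le\|Af\|\le\sigma_+\|f\|\qquad(f\in\mathcal H).
$$

Let $M$ be multiplication by $A^\top A$ followed by orthogonal projection onto $\mathcal H$. It is self-adjoint on $\mathcal H$, with spectrum in $[\sigma_-^2,\sigma_+^2]$. With $T_N$ the Chebyshev polynomial, set

$$
p(\lambda)=T_N\Bigl(\frac{2\lambda-\sigma_+^2-\sigma_-^2}{\sigma_+^2-\sigma_-^2}\Bigr).
$$

The entries of $A^\top A$ are even of degree at most two, so $(A^\top A)^je_k\in\mathcal H$ for $j\le N$. Hence $p(A^\top A)e_k=p(M)e_k$, which has norm at most one. Summing over $k$,

$$
\mathbb E\operatorname{tr}p(A^\top A)^2\le K. \tag{9}
$$

Put $z=w/(s+3w)\le1/3$. If a singular value satisfies $\sigma<\sqrt m-s-t$, then $\sigma_->\sigma+2w\ge2w$, and

$$
\frac{\sigma_-^2-\sigma^2}{\sigma_+^2-\sigma_-^2}
\ge\frac{w(\sigma_--w)}{(\sigma_-+s+2w)(s+2w)}
\ge\frac{w^2}{(s+4w)(s+2w)}\ge z^2.
$$

If instead $\sigma>\sqrt m+s+t=\sigma_++2w$, then

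$$
\frac{\sigma^2-\sigma_+^2}{\sigma_+^2-\sigma_-^2}\ge\frac{4w\sigma_+}{4(s+2w)\sigma_+}\ge z^2.
$$

In both cases, using $\operatorname{arsinh}z\ge3z/4$ and $2Nz\ge w^2/3$,

$$
|p(\sigma^2)|\ge T_N(1+2z^2)=\cosh(2N\operatorname{arsinh}z)\ge\tfrac12e^{w^2/4}.
$$

By (9) and Markov's inequality, such a singular value exists with probability at most $4Ke^{-w^2/2}=4Ke^{-t^2/32}$.

(B) Let $\Pi$ be the orthogonal projection onto $\ker A$, and fix $k$. The function $f=\Pi e_k$ is even, because negating a class block preserves the kernel. Write $f_{(j)}$ for its component of degree $2j$. The identity $Af=0$ gives $f_{(j)}^+=-f_{(j+1)}^-$. By Lemma 4,

$$
\|f_{(j+1)}\|^2\ge\frac{m-j}{n+2j+1}\,\|f_{(j)}\|^2\qquad(0\le j<m).
$$

Hence $\|f\|^2\ge\Gamma(m,n)\|f_{(0)}\|^2$. Since $\Pi$ is a projection, we also have

$$
\|f\|^2=\mathbb E\Pi_{kk}=\langle f_{(0)},e_k\rangle\le\|f_{(0)}\|.
$$

Together these give $\mathbb E\Pi_{kk}\le1/\Gamma(m,n)$. Sum over $k$, use $\operatorname{tr}\Pi=K-\operatorname{rank}A$, and apply Markov's inequality. ∎

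*Proof of Corollary 2.* By Theorem 2(A), $\sigma_{\min}(A)\ge\sigma_*>0$ with probability at least $1-\beta$. This event depends only on $\Psi$. On it, the decoded score is $b+A^+\eta$, and every wrong bit has $|(A^+\eta)_k|\ge1$. The number of wrong bits is therefore at most $\|A^+\eta\|_2^2\le\|\eta\|_2^2/\sigma_*^2$. Now use $\|\eta\|_2^2\le\alpha^{-2}\sum_iR_i^2$. ∎

## C Limitations

**What the constants cover.** Our $\kappa$ is very small and $m_0$ is very large. Neither Theorem 1 nor the lower edge in Theorem 2(A) is numerically informative at $m=100$, so the table in Section 4 rests on Theorem 2(B) alone. For nearly orthonormal codebooks, (1) can still be tighter than Theorem 2(A).

**What remains open.** We do not determine the best $\kappa$, and Theorem 1 does not treat $P>m$, a range that TwinMark excludes. At $K=mP$ we prove invertibility whenever the codebook permits it, but give no lower bound on the smallest singular value.

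**What the model covers.** As in Karim et al., independent signatures idealize the expansion of a finite key. We do not bound the residuals $R_i$ of trained students, so our results do not make the logit certificates evaluated in that paper non-vacuous.
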